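# Ring constructions in two-parametric linear programming with polynomial delay and polynomial memory

Claude

*Autonomous unpublished manuscript*

Klein Haneveld, van der Meer and Peters build the decomposition of the parameter rectangle of a two-parametric linear program by adding one area at a time to a region bounded by a simple circuit, called a ring. We show that, for integer data and a bounded feasible set, every ring through the origin can be completed in this way with polynomial time between two additions and with polynomial memory. The polynomials depend only on the length of the data and of the initial ring. Degeneracy is allowed, and no area is split into subareas.

*Key words:* Parametric Linear Programming, Construction Method, Shelling, Polynomial Delay, Polynomial Memory.

## 1. Basic concepts

Let the program

$$\text{(P)}\qquad h(\lambda,\mu)=\max_{x\in F}f(\lambda,\mu;x),\qquad f(\lambda,\mu;x)=(c_0+\lambda c_1+\mu c_2)'x,$$

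be given, where $F=\{x\mid Ax\le b,\ x\ge0\}$ and $(\lambda,\mu)$ ranges over $X=[0,\lambda_{\max}]\times[0,\mu_{\max}]$. Two assumptions are made:

(1) $F$ is nonempty and bounded.

(2) All data are integers, and $\lambda_{\max},\mu_{\max}>0$.

The total binary length of the data is denoted by $L$.

An *area* is a set $\{(\lambda,\mu)\in X\mid f(\lambda,\mu;x)=h(\lambda,\mu)\}$ with nonempty interior, where $x$ is an extreme point of $F$. It is identified by its *name* $(c_0'x,c_1'x,c_2'x)$. The areas are convex polygons which cover $X$ and meet in common faces. Their extreme points and sides are the *vertices* and *edges*. By Cramer's rule, names and vertices have $O(L)$ bits. The number of areas, and the number of edges of a single area, can be exponential.

A *ring* is a simple circuit of edges. The Basic Construction Theorem of Klein Haneveld, van der Meer and Peters [14, Theorem 5] says that a ring through $(0,0)$, other than $\operatorname{bd}X$, can be enlarged by one area to another ring. Their algorithm stores the current ring and searches along it, and it divides degenerate areas into subareas. No polynomial bound is given for the *delay*, the time between two additions. Storing the ring takes exponential memory in the worst case (Remark (A)).

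Later methods, surveyed in [15], obtain some of the desirable properties separately.

- Orders that keep the constructed region a disc are shellings. They can be found in linear time for a stored planar complex [9], and the related $st$-numberings can be found with a linear number of bits [7]. Here the size of the complex may be exponential in $L$.
- Line shellings [5] can be computed with a priority queue [17], which may be exponentially long. For (P), their sorted order cannot in general be produced with polynomial delay unless $\mathrm P=\mathrm{NP}$ (Remark (B)).
- Reverse search [1, 13] and traversal without mark bits [3] need little memory, but do not maintain a ring.
- The method of Bökler and Mutzel [4] is output-polynomial, but stores the solutions found.
- Geometric amortization [6] regularizes delays in polynomial memory, but changes the order of the output.

Theorem 5 below gives ring order, polynomial delay and polynomial memory together, starting from any ring through $(0,0)$. We know of no earlier method that combines the three, even for a nondegenerate program and an empty initial ring.

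Let $R$ be a ring through $(0,0)$ with $r$ vertices, enclosing the closed disc $D$. A component $K$ of $\operatorname{int}X\setminus D$ is called a *hole*. It is bounded by a path $\alpha$ in $R$ and a path $\beta$ in $\operatorname{bd}X$, which have only their ends $s,t$ in common. If $R$ meets $\operatorname{bd}X$ only in $(0,0)$, we regard $s$ and $t$ as two distinct copies of that point. Thus $\operatorname{cl}K$ is always a disc. The ends are labelled so that $K$ lies to the right of $\alpha$ as one walks from $s$ to $t$.

We also allow $R=D=\emptyset$ and $r=0$. In that case $K=\operatorname{int}X$, $\alpha$ is the edge on $\lambda=0$ that starts at $s=(0,0)$, and $\beta$ is the rest of $\operatorname{bd}X$.

Fix a hole. It may be far from convex, so we first need a substitute for a sweep direction.

**Lemma 1.** *There is an injective map $H$ from the vertices in $\operatorname{cl}K$ to $\{0,\dots,2^q-1\}$, with $q=O(L)$, whose values are computable in time polynomial in $L$ and $r$, such that:*

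(a) *$H$ increases along $\alpha$ and along $\beta$ from $s$ to $t$.*

(b) *If $v\in K$ is a vertex and the edges $[v,w_1],\dots,[v,w_k]$ positively span the plane, then $\min_iH(w_i)<H(v)<\max_iH(w_i)$.*

**Proof.** Regard $K$ as a polygon whose sides are the edges of $\alpha$ and the at most five maximal segments of $\beta$. Define $\tau$ on $\operatorname{bd}K$ by $\tau(s)=0$ and $\tau(t)=1$, letting it grow affinely and by equal amounts on the sides of $\alpha$, and likewise on $\beta$. Since $\log(r+1)=O(L)$, its slope with respect to arc length is at least some $\kappa=2^{-O(L)}$.

A *chord* is a component of the intersection of $K$ with a line. Let $m(\delta)\le M(\delta)$ be the values of $\tau$ at the ends of the chord $\delta$. For $v\in K$ put

$$\varphi^-(v)=\sup_{\delta\ni v}m(\delta),\qquad \varphi^+(v)=\inf_{\delta\ni v}M(\delta).$$

On $\operatorname{bd}K$ put $\varphi^-=\varphi^+=\tau$. Let $\varphi=\varphi^-+\varphi^+$.

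Take a chord $\delta$ through $v$. Let $\Gamma$ be an arc of $\operatorname{bd}K$ that joins its ends and does not have $s$ as an inner point. Let $P$ be the part of $K$ between $\delta$ and $\Gamma$. Since $s$ is the only local minimum of $\tau$, each point of $\Gamma$ is reached from an end of $\delta$ along a subarc on which $\tau$ increases.

Suppose that a segment $[v,w)\subset K$ leaves $\delta$ into $P$, and that $w$ has distance $d>0$ from the line of $\delta$. Either $w\in\Gamma$, or the chord through $w$ parallel to $\delta$ stays in $P$ and has both ends on $\Gamma$. In both cases

$$\varphi^-(w)\ge m(\delta)+\kappa d.\tag{$*$}$$

Any other chord $\gamma$ through $v$ has an end on $\Gamma$, so $M(\gamma)\ge m(\delta)$. It follows that

$$m(\gamma)\le\varphi^-(v)\le\varphi^+(v)\le M(\gamma)\quad\text{for every chord }\gamma\ni v.$$

We claim that $\varphi^-$ and $\varphi^+$ are nondecreasing along a closed chord $\gamma$, traversed from an end with value $m(\gamma)$. Comparisons with the ends are covered by the last display. Let $v$ precede $w$ on $\gamma$, and let $\delta\ni v$ have $m(\delta)>m(\gamma)$. The initial end of $\gamma$ is not on $\Gamma$, so $\gamma$ enters $P$ at $v$, and $(*)$ gives $\varphi^-(w)\ge m(\delta)$. As also $\varphi^-(w)\ge m(\gamma)$, we obtain $\varphi^-(w)\ge\varphi^-(v)$. Replacing $\tau$ by $1-\tau$ gives the claim for $\varphi^+$.

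In the situation of (b), the convex hull of the $w_i$ contains a disc about $v$ of radius $\rho=2^{-O(L)}$, because all these points have $O(L)$ bits. So for every $\delta\ni v$, inequality $(*)$ applies to some $w_i$ with $d\ge\rho$. Hence $\varphi^-(w_i)\ge\varphi^-(v)+\kappa\rho$ for some $i$. By the claim, $\varphi^+(w_i)\ge\varphi^+(v)$ for this $i$, and thus $\varphi(w_i)\ge\varphi(v)+\kappa\rho$. By symmetry, $\varphi(w_j)\le\varphi(v)-\kappa\rho$ for some $j$. Along each edge of $\alpha$ or $\beta$, too, $\varphi$ increases by at least $2^{-O(L)}$.

To compute $\varphi(v)$, consider the vertical line through $v$ and the lines joining $v$ to the corners of $K$. They divide the directions into $O(r+1)$ open intervals. On each interval the two end values of the chord are fractional linear functions of its slope. The supremum and the infimum are therefore found among the values for the dividing lines, the one-sided limits there, and the values where these two functions agree. Only linear and quadratic equations occur.

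Choose $p=O(L)$ sufficiently large. Compute, by a fixed rule, a nonnegative integer within distance 1 of $2^p\varphi(v)$. Append to it $\lfloor2^p\lambda\rfloor$ and $\lfloor2^p\mu\rfloor$, where $v=(\lambda,\mu)$, as binary blocks of fixed length. The resulting integer $H(v)$ preserves the inequalities above and distinguishes the vertices. ∎

We call $H$ the *height*, and direct each edge in $\operatorname{cl}K$ towards its higher end. The edges at a vertex in $K$ positively span the plane. So we obtain an acyclic plane graph with a single source $s$ and a single sink $t$, both on the outer face. Such graphs have two standard properties [16, 18]:

- Each bounded face is enclosed by two directed paths with common ends. We call these its *left side* and *right side*, running from its *bottom* to its *top*.
- The incoming edges at each vertex are consecutive.

Let $Z_0$ denote the outside of $K$ along $\alpha$, and $\Omega$ the outside along $\beta$. These two and the areas in $\operatorname{cl}K$ are the *regions*. Counterclockwise around a vertex $v\ne s,t$ one meets its *left region*, the areas with top $v$, its *right region*, and the areas with bottom $v$. We take $Z_0$ as the left region of $s$ and $t$.

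Give each area $Z$ an *opening mark* $\langle_Z$ at its bottom and a *closing mark* $\rangle_Z$ at its top. The word $w(v)$ lists the closing marks at $v$ from left to right, and then the opening marks from right to left. For an area $C$, or for $C=Z_0$, let $u(C)$ be the concatenation, by increasing height, of the words $w(v)$ of all vertices with left region $C$. For an area these are the inner vertices of its right side. Each mark occurs in exactly one $u(C)$.

A *front* is a directed path $\Pi$ from $s$ to $t$. We shall push it across one area at a time, as in a topological sweep [10]. Its word $W(\Pi)$ is formed by concatenating the $w(v)$ along $\Pi$, keeping only the marks of areas to the right of $\Pi$, and enclosing the result in $\langle_\Omega$ and $\rangle_\Omega$. In particular $W(\alpha)=\langle_\Omega\,u(Z_0)\,\rangle_\Omega$.

**Lemma 2.** *Suppose that in $W(\Pi)$ an opening mark is directly followed by a closing mark. Then both belong to the region $Z$ on the right of the edges of $\Pi$ between them. If $Z=\Omega$, then $\Pi=\beta$. Otherwise the left side of $Z$ lies on $\Pi$. Exchanging it for the right side gives a front whose word arises from $W(\Pi)$ by replacing $\langle_Z\rangle_Z$ with $u(Z)$.*

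**Proof.** Count $\langle_\Omega$ as a mark at $s$ and $\rangle_\Omega$ as a mark at $t$. Consider the marks that remain at a vertex $v$ of $\Pi$, and recall the cyclic order of the regions there.

If the first mark is closing, it belongs to the region on the right of the edge of $\Pi$ entering $v$. If the last mark is opening, it belongs to the region on the right of the edge leaving $v$. If there is no mark, these two regions coincide.

The two given marks are last and first at their respective vertices, and the vertices between them carry no marks. So one region $Z$ lies to the right of the whole subpath, which runs from the bottom of $Z$ to its top. The subpath is therefore $\beta$ if $Z=\Omega$, and the left side of $Z$ otherwise.

After the exchange, all areas other than $Z$ at an inner vertex of the right side of $Z$ lie to the right of the new front. These vertices contribute $u(Z)$. At the bottom and top only the marks of $Z$ disappear. ∎

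Two adjacent marks of different type form a *turn*. A turn $\langle\,\rangle$ is a *candidate*, and a turn $\rangle\,\langle$ is a *joint*. The two kinds alternate along any word. The replacement in Lemma 2 is the *expansion* of the candidate.

A single $u(C)$ can contain exponentially many candidates, which can be neither stored nor searched for one by one. We therefore arrange that almost all of them are ignored until the construction comes across a pointer to them.

**Lemma 3.** *The turns of $u(C)$, except for at most one* free *turn, can be grouped into* couples *so that the turns between the two members of a couple are coupled among themselves. Each couple consists of a candidate and a joint.*

**Proof.** Assume that $u(C)$ is nonempty. Give a mark at $v$ the *key* $2H(v)$ if it is closing and $2H(v)+1$ if it is opening. Keys are nondecreasing along $u(C)$, and marks with equal keys have equal type.

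For $0\le i\le2^{q+1}$, let $\sigma(i)$ be the type of the last mark with key at most $i$. If there is no such mark, use the type of the first mark. The turns correspond, in order, to the unit intervals $[i-1,i]$ with $\sigma(i-1)\ne\sigma(i)$.

Consider the intervals obtained from $[0,2^{q+1}]$ by repeated halving. Call one *odd* if $\sigma$ differs at its ends, and *even* otherwise. An odd interval of length greater than 1 has exactly one odd half. Following the odd halves leads to a turn, its *representative*. Whenever an even interval has two odd halves, couple their representatives.

By induction on the length, all turns in an even interval are coupled inside it. In an odd interval the same holds for all turns except the representative, which no couple inside the interval encloses. This proves the first assertion. Since an even number of turns lies between the members of a couple, they are of different kinds. ∎

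We always use the couples constructed in this proof. The *segment* of a couple is the shortest block of consecutive marks of $u(C)$ that contains both turns. Its *guard* is the end mark that belongs to the joint. A segment thus has one of the forms

$$\langle\,\rangle\cdots\rangle\,\langle\qquad\text{or}\qquad\rangle\,\langle\cdots\langle\,\rangle,$$

where the two turns may share a mark. The guard is the last mark in the first form and the first mark in the second. A mark lies in at most one joint of $u(C)$, so it guards at most one couple.

Call a turn of the current word *asleep* if it belongs to a couple of some $u(C)$ already inserted, and the guard of that couple is still present. All other turns are *awake*.

**Lemma 4.** *Start from $W(\alpha)$ and expand only awake candidates of areas. Then the following hold at every stage.*

(a) *While a guard is present, its segment is a block of the current word and all turns in it are asleep. No mark of the segment other than the guard belongs to an awake candidate.*

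(b) *There is an awake turn. The awake turns alternate in kind, and the first and last are candidates.*

(c) *Let $\langle_Z\rangle_Z$ be awake, with the mark $\xi$ before it and $\eta$ after it. If $\xi$ is closing, then either the joint $\xi\langle_Z$ is awake or $\langle_Z$ is a guard. The symmetric statement holds for $\eta$. On expansion, the awake turns containing a mark of $Z$ disappear. Their place among the awake turns is taken by the following, in this order and as far as they exist:*

1. *the candidate of the couple guarded by $\langle_Z$;*
2. *the turn formed by $\xi$ and its new successor;*
3. *the free turn of $u(Z)$;*
4. *the turn formed by $\eta$ and its new predecessor (the same as 2 if $u(Z)$ is empty);*
5. *the candidate of the couple guarded by $\rangle_Z$.*

*All other awake turns stay awake.*

**Proof.** (a) When the segment is inserted, its turns are asleep by Lemma 3, and their guards lie within it. A candidate containing a mark of the segment other than the guard lies entirely within the segment, as the two forms show. It is therefore asleep. Consequently, an expansion that spares the guard removes nothing from the segment and inserts nothing into it. The assertion persists.

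(b) The word starts with an opening mark and ends with a closing mark. So it has an odd number of turns, beginning and ending with a candidate. By (a), the sleeping turns occur in couples which no awake turn separates. Each maximal run of sleeping turns thus has even length, and (b) follows.

(c) If $\xi\langle_Z$ is asleep, it lies in the segment of its couple. By (a), $\langle_Z$ is then the guard.

Each mark is inserted only once, so a guard never returns and an awake turn never falls asleep. A sleeping turn wakes only if its guard is a mark of $Z$. In that case the joint of the couple is destroyed and its candidate remains, which gives items 1 and 5. By (a), no other awake turn lies between such a candidate and that of $Z$.

Among the turns inside $u(Z)$, only the free turn is awake. Finally, marks that are adjacent in some $u(C)$ are never separated while both are present. Hence the newly adjacent pairs in items 2 and 4 are not turns of any $u(C)$, and they are awake if they are turns. ∎

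We can now state the main result.

**Theorem 5** (Construction with polynomial delay and memory). *Let* (P) *satisfy* (1) *and* (2). *Let $R$ be empty, or let it be any ring through $(0,0)$, given by the list of its $r$ vertices and enclosing $D$. The deterministic algorithm of Section 2 outputs each area outside $R$ exactly once, with its name and an optimal extreme point, in an order $Z_1,Z_2,\dots$ such that:*

(a) *For every $j$, the region $D\cup Z_1\cup\dots\cup Z_j$ is bounded by a ring.*

(b) *The time before the first output, between consecutive outputs, and after the last output is polynomial in $L$ and $r$.*

(c) *The memory is polynomial in $L$ and $r$. Apart from the input and the work space of its subroutines, the algorithm keeps only $O(L)$ names and integers, each of $O(L)$ bits.*

The existence of $Z_1$ is the Basic Construction Theorem of [14]. The bounds in (b) and (c) do not depend on the number of areas or on the lengths of the later rings.

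## 2. The construction method

All subroutines reduce to linear programs of polynomial size, which are solvable in polynomial time [12]. Two kinds of program are used.

(i) Given a point $z\in X$ and independent directions $d_1,d_2$, we can find the area containing $z+\varepsilon d_1+\varepsilon^2d_2$ for small $\varepsilon>0$, provided this point is in $X$. It suffices to maximize over $F$, lexicographically, the objective at $z$ and its derivatives in the directions $d_1$ and $d_2$.

(ii) By duality, the area belonging to $x$ is the projection of
$$\{(\lambda,\mu,y)\mid(\lambda,\mu)\in X,\ y\ge0,\ A'y\ge c_0+\lambda c_1+\mu c_2,\ b'y\le f(\lambda,\mu;x)\}.$$
So we can optimize over an area, or over its intersection with a line or another area.

In particular we can find the centroid of three vertices of an area and follow any ray from there to the boundary. We can then find the region on the other side and the ends of the common edge.

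Seen from this centroid, every edge of the area subtends an angle of at least $2^{-O(L)}$. The same bound holds for the angle of an area at a vertex. Hence the edges of an area, and the edges at a vertex, form cyclic sequences in which two operations take polynomial time. We can step to the next element. We can also locate, by $O(L)$ bisections of directions, the end of an initial run of elements that share a polynomially testable property.

Together with Lemma 1, this gives four subroutines with running time polynomial in $L$ and $r$.

**SIDES** finds the bottom and top of an area. This is a search in a bimodal sequence, as in [8]. Start at a vertex $v_0$ and suppose that the next edge ascends; the other case is symmetric. Going round, the edges that ascend and start at height at least $H(v_0)$ form an initial run, which ends at the top. The descending edges form the next run, which ends at the bottom.

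**CORNER** finds the left region of a vertex $v$, and the first and last mark of each type in $w(v)$. If $v\in K$, take the areas at $v$ in the four axis directions. Their edges at $v$ positively span the plane, so by Lemma 1(b) they include an incoming and an outgoing edge. If $v\ne s,t$ lies on $\operatorname{bd}K$, the two boundary edges serve this purpose. Bisection locates the two transitions between incoming and outgoing edges, and the required marks belong to the areas next to them. At $s$ and $t$ they belong to the areas on the two boundary edges.

**MARK**, given $C$ and $i$, finds the last mark of $u(C)$ with key at most $i$ and the first with key greater than $i$, if they exist. For $C=Z_0$ it applies CORNER along $\alpha$. For an area it bisects the right side by height and applies CORNER to the nearby vertices. A bounded number of these suffices, since every inner vertex of the right side carries a mark unless it is a corner of $X$.

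**PARTNER** finds the free turn of $u(C)$, or the partner of a given turn. MARK evaluates the function $\sigma$ of Lemma 3. The free turn is the representative of $[0,2^{q+1}]$ if that interval is odd. To find a partner, climb from the unit interval of the turn as long as the intervals are odd, and take the representative of the other half of the first even interval. This needs $O(q)$ calls of MARK.

To test whether a mark is a guard, we find its word $u(C)$ by SIDES and CORNER, and its joint in that word, if any, by MARK. We then check on which side the partner of the joint lies.

The algorithm stores neither the front nor its word. It keeps the ordered list $\Lambda$ of awake turns and a stack of intervals of heights, called *windows*. A window *contains* the candidate of $Z$ if it contains $[H(\text{bottom of }Z),H(\text{top of }Z)]$. Heights are nondecreasing along the word, so these intervals have disjoint interiors and appear in the order of $\Lambda$.

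*Step 1.* Take the next hole of the initial ring $R$. If there is none, stop. Use MARK and PARTNER to let $\Lambda$ consist of the awake turns of $W(\alpha)$. These are the free turn of $u(Z_0)$ and the turns containing a mark of $\Omega$, as far as they exist. Let the stack consist of the window $[0,2^q]$.

*Step 2.* If $\Lambda$ consists of $\langle_\Omega\rangle_\Omega$, go to 1.

*Step 3.* If the top window contains no candidate of $\Lambda$, remove it from the stack.

*Step 4.* If the top window $[h_1,h_2]$ contains at least three candidates of $\Lambda$, let $[g_1,g_2]$ be the interval of the second. Push the shorter of $[h_1,g_1]$ and $[g_2,h_2]$ onto the stack.

*Step 5.* Let $\langle_Z\rangle_Z$ be the first candidate of $\Lambda$ in the top window. Output $Z$, with an extreme point of $F$ that is optimal at an interior point of $Z$.

*Step 6.* Determine the preceding mark $\xi$. If $\Lambda$ contains a joint ending in $\langle_Z$, read $\xi$ from it. If $\langle_Z$ is a guard, read $\xi$ from the joint of its couple. Otherwise record only that $\xi$ is an opening mark. Treat the following mark $\eta$ symmetrically.

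*Step 7.* Update $\Lambda$ as in Lemma 4(c), using MARK and PARTNER. Go to 2.

**Comments**

Step 6 is correct by Lemma 4(a) and (c). Step 7 can be carried out even when only the type of $\xi$ or $\eta$ is known, because such a mark can enter a new turn only as part of a candidate. By Lemma 2 this candidate belongs to the owner of the adjacent mark of $u(Z)$. If $u(Z)$ is empty, it belongs to the region across the right side of $Z$.

Steps 3 and 4 adapt the familiar device of treating the smaller part first to keep a stack short.

**Proof of the algorithm.** By Lemma 4, $\Lambda$ is always the list of awake turns. One expansion creates at most five consecutive awake turns, hence at most three awake candidates.

We verify the following invariants at Step 2.

(I) Each end of a window is either an end of $[0,2^q]$ or the nearer end of the interval of an awake candidate outside that window.

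(II) The top window contains at most four awake candidates.

(III) Every other window contains between one and three awake candidates that are not contained in the window above it.

They hold after Step 1. The lowest window contains all candidates, so by Lemma 4(b) it is never removed. If Step 3 removes a window, the new top window contains between one and three awake candidates by (III).

If Step 4 applies, the old top window contains three or four awake candidates. The new one contains one or two, and the rest, including the dividing candidate, stay outside it. Thus (I) and (III) are preserved, and at Step 5 the top window contains one or two awake candidates.

The windows are nested, so the expanded candidate is none of those that bound a window in (I). By Lemma 4(c), the new awake candidates take its place in $\Lambda$. They lie between the candidates bounding the top window and are therefore contained in it. Its count rises to at most $2-1+3=4$, and the candidates outside it are unchanged. This proves the invariants.

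A window is at most half as long as the one below it. When pushed, it contains a candidate and so has length at least 1. Hence there are at most $q+1$ windows. By (II) and (III) there are at most $3q+4$ awake candidates, so $\Lambda$ has at most $6q+7$ entries. Since $q=O(L)$, this proves (c).

Every pass through Steps 3–7 outputs an area and makes polynomially many subroutine calls. Step 1 takes polynomial time, and every hole contains an area. This proves (b).

By Lemma 2, each output area passes from the right of the front to its left, so no area is repeated. The algorithm leaves a hole only when the front is $\beta$, so none is missed.

Finally, a front lies in $\operatorname{cl}K$, which the rest of the ring meets only in $s$ and $t$. Replacing $\alpha$ by the front therefore gives a simple circuit, enclosing the previous disc together with the areas to the left of the front. If $R$ is empty, the circuit is formed by the edge $\alpha$ and the front. Filling one hole leaves the others unchanged. This proves (a). ∎

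## 3. Numerical example

Take $X=[0,1]^2$, $R=\emptyset$, and the program

$$\max\ (4\lambda-4\mu-1)x_1+(4\lambda+4\mu-5)x_2+(8\lambda-4)x_3,\qquad x_1+x_2+x_3\le1,\quad x\ge0.$$

There are four areas.

| Area | Solution | Vertices |
|---|---|---|
| $C_1$ | $x=0$ | $(0,0),(\frac14,0),(\frac12,\frac14),(\frac12,\frac34),(\frac14,1),(0,1)$ |
| $C_2$ | $x_1=1$ | $(\frac14,0),(\frac34,0),(\frac12,\frac14)$ |
| $C_3$ | $x_2=1$ | $(\frac12,\frac34),(\frac34,1),(\frac14,1)$ |
| $C_4$ | $x_3=1$ | $(\frac34,0),(1,0),(1,1),(\frac34,1),(\frac12,\frac34),(\frac12,\frac14)$ |

Here $\alpha$ is the left side of the square. Each of the two interior vertices lies on a chord with equal end values, which determines $\varphi$ there. In order of height the vertices are

$$(0,0),\ (\tfrac14,0),\ (\tfrac34,0),\ (1,0),\ (\tfrac12,\tfrac14),\ (\tfrac12,\tfrac34),\ (1,1),\ (\tfrac34,1),\ (\tfrac14,1),\ (0,1),$$

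with $\varphi/2=0,\frac1{12},\frac14,\frac13,\frac38,\frac58,\frac23,\frac34,\frac{11}{12},1$. Hence

$$u(Z_0)=\langle_1\rangle_1,\quad u(C_1)=\langle_2\rangle_2\langle_3\rangle_3,\quad u(C_2)=\langle_4,\quad u(C_3)=\rangle_4,$$

and $u(C_4)$ is empty. The binary digits of the keys decide which candidate of $u(C_1)$ is coupled with the joint. The two cases are mirror images, so suppose it is that of $C_2$. The guard is then $\langle_3$, and the run is as follows.

| Area added | Word (not stored) | List $\Lambda$ |
|---|---|---|
| none | $\langle_\Omega\langle_1\rangle_1\rangle_\Omega$ | $\langle_1\rangle_1$ |
| $C_1$ | $\langle_\Omega\langle_2\rangle_2\langle_3\rangle_3\rangle_\Omega$ | $\langle_3\rangle_3$ |
| $C_3$ | $\langle_\Omega\langle_2\rangle_2\rangle_4\rangle_\Omega$ | $\langle_2\rangle_2$ |
| $C_2$ | $\langle_\Omega\langle_4\rangle_4\rangle_\Omega$ | $\langle_4\rangle_4$ |
| $C_4$ | $\langle_\Omega\rangle_\Omega$ | $\langle_\Omega\rangle_\Omega$ |

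After $C_1$ has been added, the algorithm keeps no record of $C_2$. It recovers that area when it removes the guard $\langle_3$.

## 4. Remarks

(A) The intermediate rings cannot be stored as lists in polynomial memory, whatever order is chosen. Let $G$ be the Klee–Minty cube given by $0\le x_1\le1$ and $x_{j-1}/3\le x_j\le1-x_{j-1}/3$ for $j=2,\dots,n$. Put $c=(27^{1-n},\dots,27^{-1},0)$ and
$$\psi(\nu)=\max_{x\in G}\,(c'x+\nu x_n).$$
By [11, Lemma 12], each of the $2^n$ vertices of $G$ is the unique maximizer for some $\nu\in(-1,1)$.

The program on $G\times G$ with value $\psi(\lambda-1)+\psi(\mu-1)$ therefore divides $[0,2]^2$ into a $2^n\times2^n$ grid. A ring that encloses half of the areas spans at least $2^{n-1}$ rows or columns. It thus has at least $2^n$ vertices, while $L$ is polynomial in $n$.

(B) Sorting is no substitute for the order of Section 2. A line shelling sorts the areas by a linear function of their names, such as the slope $c_1'x$. Unless $\mathrm P=\mathrm{NP}$, no algorithm lists them by increasing slope with polynomial delay, however much memory it has.

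To see this, identify the vertices of $G$ with truth assignments, according to which inequality of each pair is tight. Let $\Phi$ be a formula in conjunctive normal form in which no clause repeats a variable. The assignments that falsify a given clause are the vertices of a face of $G$. Let $\psi_\Phi(\nu)$ be the maximum of $c'x+\nu x_n$ over all these faces. Then $\psi_\Phi\le\psi$, with equality throughout $[-1,1]$ exactly when $\Phi$ is unsatisfiable.

On $[0,6]\times[0,2]$ consider
$$h=\max\{0,\ \lambda-3+\psi(\mu-1),\ 2(\lambda-3+\psi_\Phi(\mu-1))\}.$$
By Balas' formulation of the convex hull of a union of polytopes [2], this is the value of a program (P) of polynomial size, up to a positive factor that clears denominators.

Exactly one area has slope 0 in $\lambda$. An area of slope 1 exists if and only if $-\psi<\lambda-3<\psi-2\psi_\Phi$ somewhere. Since $0\le\psi<2$, this happens exactly when $\Phi$ is satisfiable. So the second area in the sorted list decides satisfiability.

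(C) Theorem 5 outputs an area by its name, which determines it through (ii). Its edges may be exponentially many. If they are wanted, they can be traced at polynomial cost per edge, without affecting the memory bound.

(D) Nothing is claimed for three or more parameters. A statement about arbitrary initial regions meets a known obstacle there, since partial shellings of 4-polytopes can get stuck [19].
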